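# Can averaging still remove gradient noise once it has been projected?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Inexact online multiple gradient descent (IOMGD) takes a projected step with an inexact gradient and averages it into the current decision with a weight $h$. Without constraints, a small $h$ averages the noise away. This paper shows that a projection turns variance into a bias that no later processing can undo, and determines its exact size. Consider smooth, $\mu$-strongly convex, slowly varying losses, with step size $\eta$, bias norm $b$ and variance $\sigma^2$. Over all learners that see gradients only through projected steps, the minimax dynamic regret per round is $b^2/(2\mu)+\eta\sigma^2/4$, and the minimax tracking error is $(b+\sqrt{b^2+\mu\eta\sigma^2})/(2\mu)$. IOMGD attains both values as $h\to0$. For every $h$ and every horizon, we also find its exact worst-case error at a fixed minimizer. In steady state, averaging after the projection multiplies the variance by exactly $1/(h(2-h))$.**

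## I. Introduction

Decisions in control, power systems and resource allocation must respect constraints, while the gradients that guide them are measured with error. Projection is the usual way to enforce the constraints, and averaging is the usual way to suppress noise. The projection often comes first: an actuator saturates before its output is recorded, or a client projects its update before a server aggregates it.

Such problems can be modeled as a repeated game. In round $t$, a learner submits a decision $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$, pays $f_t(x_t)$, and then obtains inexact gradient information. Al-Tawaha and Jin [1] studied this game under deterministic bias and zero-mean noise. From a one-step expansion without constraints, they concluded that the two errors act independently. Their case study, IOMGD, uses the update

$$\hat z=P_{\mathcal X}\big(z-\eta\hat\nabla f_t(z)\big),\qquad z^+=z+h(\hat z-z). \tag{1}$$

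If $\mathcal X=\mathbb R^d$, then (1) is a gradient step of size $h\eta$, and the effect of the noise vanishes with $h$. Near a boundary, the projection shortens outward perturbations and keeps inward ones, so they no longer cancel. We therefore ask: "How much of the variance can still be removed after the projection, by averaging or by any other means?" Our contributions are as follows.

- We identify the penalized problem that (1) actually solves under i.i.d. noise.
- We find the exact minimax regret per round and tracking error over all ways of using the projected steps. The regret limit also holds under i.i.d. isotropic noise, for a number of steps exponential in $d$.
- We give an error recursion for IOMGD that is attained for every choice of its parameters, and show that IOMGD reaches both minimax values.
- We show that if the losses change quickly around a slowly moving minimizer, the cost of noise becomes linear in $\sigma$.

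## II. Related Work

Dynamic regret is usually bounded through the path length $\mathcal P_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|$ [2], the function variation $V_T=\sum_{t=2}^T\sup_{\mathcal X}|f_t-f_{t-1}|$ [3], or the squared path length $\mathcal S_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|^2$ [4]. Here $x_t^*$ minimizes $f_t$ over $\mathcal X$. With exact gradients, update (1) appears in [5], multiple inner steps in [4], [6], and tight tracking bounds in [7].

For inexact gradients and $h=1$, upper bounds are given in [8]–[10]. An error floor of order $b^2/\mu$ under bias is well known [11]. The squared-error bound of [1] allows general $h$, but grows with the diameter of $\mathcal X$. Stochastic Krasnoselskii–Mann theory [12] treats zero-mean noise added after the operator, whereas the noise in (1) enters before it.

It is known that a nonlinear operation can turn noise into bias. This motivates mini-batches in [13] and dual averaging in federated optimization [14]. The closest sharp result we know is the order-tight bias bound for clipped stochastic gradient descent in [15]. The bias caused by infrequent projections onto linear constraints is studied in [16].

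An average of proximal maps is the proximal map of the *proximal average* [17], which is used algorithmically in [18]. Perturbed best responses have a similar representation [19]. Our Lemma 3.1 is an instance of this idea. The main contributions are Theorems 3.2–3.4 and Section IV. To our knowledge, earlier work gives neither the exact worst case of (1) under bias and noise nor lower bounds for arbitrary uses of the projected steps.

## III. The Impact of the Projection on Stochastic and Deterministic Noise

The set $\mathcal X$ is compact and convex, with diameter $D$. The losses are fixed in advance. They are $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$, with $\|\nabla f_t\|\le G$ on $\mathcal X$. We fix $0<\eta\le1/L$ and write $q=1-\eta\mu$. An inexact gradient at $z\in\mathcal X$ has the form

$$\hat\nabla f_t(z)=\nabla f_t(z)+e+\xi,\qquad \|e\|\le b,\quad \mathbb E[\xi\mid\mathcal F]=0,\quad \mathbb E[\|\xi\|^2\mid\mathcal F]\le\sigma^2, \tag{2}$$

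where $\sigma>0$, and $\mathcal F$ contains the past, $z$ and $e$. Thus $b$ bounds the norm of the whole bias vector and $\sigma^2$ bounds the total variance. The dynamic regret and the tracking error are

$$\mathrm{DR}_T=\sum_{t=1}^T\mathbb E\big[f_t(x_t)-f_t(x_t^*)\big],\qquad R_t=\big(\mathbb E\|x_t-x_t^*\|^2\big)^{1/2}.$$

We first describe where update (1) goes.

*Lemma 3.1:* Suppose that $e$ is a fixed vector and the noise is i.i.d. with variance $\sigma^2$. For $x\in\mathcal X$, define

$$B(x)=\frac1{2\eta}\inf\Big\{\mathbb E\|Z-x+\eta\xi\|^2:\ Z=Z(\xi)\in\mathcal X,\ \mathbb EZ=x\Big\}.$$

Then $B$ is convex and $0\le B\le\eta\sigma^2/2$. The function $f_t+\langle e,\cdot\rangle+B$ has a unique minimizer $\bar x_t$ on $\mathcal X$, and for $h\in(0,1]$ update (1) satisfies

$$\mathbb E\|z^+-\bar x_t\|^2\le(1-h\eta\mu)^2\|z-\bar x_t\|^2+h^2\eta^2\sigma^2 .$$

All proofs are in the Appendix.

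**Variance as a penalty:** The bias adds a linear term to the loss, and the noise adds $B$. This penalty vanishes where $x-\eta\xi$ always stays in $\mathcal X$, and it equals $\eta\sigma^2/2$ at every extreme point. It therefore pushes the decision away from corners.

**Role of the weight:** The penalty does not depend on $h$. For a fixed loss, a small $h$ concentrates the iterates within $O(\sqrt h)$ of $\bar x_t$, but does not bring $\bar x_t$ closer to $x_t^*$.

Could a better rule undo this displacement? A *projected-step learner* submits $x_t$ and then makes up to $K$ adaptive queries $z\in\mathcal X$. For each query it observes only $P_{\mathcal X}(z-\eta\hat\nabla f_t(z))$. It knows $\mathcal X$ and all parameters, and may use randomness and unlimited computation. This covers any feasible replacement for the second half of (1), including decreasing weights, momentum and robust aggregation. The following lower bounds hold even if the learner knows the noise law.

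*Theorem 3.2:* Let $\varepsilon\in(0,1/7)$ and set

$$\Lambda=\frac{b^2}{2\mu}+(1-7\varepsilon)\frac{\eta\sigma^2}{4}.$$

(a) There are a polytope in $\mathbb R^3$ and two instances on it, each with a fixed loss, a constant bias and bounded noise, with the following property. For all $K$ and $T$, every projected-step learner has $\mathrm{DR}_T\ge\Lambda T$ on one of them.

(b) Let $d\ge3$ and let $\xi=\sigma\hat d$ be i.i.d., with $\hat d$ uniform on the unit sphere or on $\{\pm1/\sqrt d\}^d$. There are a convex body and two instances with a fixed loss and a constant bias such that every projected-step learner has, on one of them,

$$\mathrm{DR}_T\ge\big(1-5KTe^{-d\varepsilon^2/8}\big)\Lambda T .$$

Both parts remain true if the learner may choose any step size in $[\eta,1/L]$ for each query.

The last sentence rules out extrapolation from larger step sizes. For the distance to the minimizer, the corresponding limit is the positive root of $r(\mu r-b)=\eta\sigma^2/4$:

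$$r_\star=\frac{b+\sqrt{b^2+\mu\eta\sigma^2}}{2\mu}. \tag{3}$$

*Theorem 3.3:* For every $r<r_\star$ there are a polytope and two instances on it, each with a fixed quadratic loss, an interior minimizer, a constant bias and bounded noise, with the following property. For all $K$ and $T$, every projected-step learner has $\sum_{t\le T}R_t\ge rT$ on one of them.

**Independence of bias and variance:** Section IV shows that both limits are attained. For the regret, the two errors contribute additively, and a variance $\sigma^2$ costs as much as a squared bias of $\mu\eta\sigma^2/2$. For the tracking error they interact. If $b>0$, then

$$r_\star^2=\frac b\mu r_\star+\frac{\eta\sigma^2}{4\mu}>\frac{b^2}{\mu^2}+\frac{\eta\sigma^2}{4\mu},$$

and the right side is the sum of the squared errors that each would cause alone.

The instances above do not change over time. If the gradients can change direction between rounds, small noise becomes much more costly.

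*Theorem 3.4:* Let $b=0$ and $G\ge3\sigma$. There is a polytope in $\mathbb R^3$ on which, for all $K$ and $T$, every projected-step learner has $\mathrm{DR}_T\ge\eta G\sigma T/8$ on some instance with $\mathcal P_T=0$.

## IV. Case study: The exact performance of IOMGD

We now analyze the algorithm of [1], which is a projected-step learner.

**Algorithm 1** IOMGD [1]

**Input:** $K\ge1$, step size $\eta$, weight $h\in(0,1]$, and $x_1\in\mathcal X$.

```
for t = 1, ..., T
    submit x_t and set z = x_t
    repeat K times: replace z by the point z+ in (1)
    set x_{t+1} = z
```

For $\rho\ge0$, put $\nu=q\rho+\eta b$ and define

$$\Phi(\rho)=\sqrt{\Big((1-h)\rho+\frac h2\nu\Big)^2+\frac{h^2}4\eta^2\sigma^2}+\frac h2\sqrt{\nu^2+\eta^2\sigma^2}.$$

Powers of $\Phi$ denote iterates.

*Theorem 4.1:* Algorithm 1 satisfies

$$R_{t+1}\le\Phi^K(R_t)+\|x_{t+1}^*-x_t^*\|. \tag{4}$$

Conversely, let $f_t=\frac\mu2\|\cdot\|^2$. For all $K$, $T$ and $R_1>0$, there are a polytope, an initial point and errors obeying (2) such that, with probability one,

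$$\|x_t-x_t^*\|=\Phi^{K(t-1)}(R_1)\qquad\text{for all }t\le T+1.$$

The map $\Phi$ is nondecreasing and $(1-h\eta\mu)$-Lipschitz. Its fixed point $r_h$ is the solution $r\ge b/\mu$ of

$$(\mu r-b)\big(2r-h\eta(\mu r-b)\big)=\frac{\eta\sigma^2}{2-h}, \tag{5}$$

and it satisfies $r_\star\le r_h\le 2r_\star/(2-h)$.

**The order of the two operations:** Averaging before projecting gives plain projected descent with step size $h\eta$. Its worst-case steady state solves (5) with right side $h\eta\sigma^2$. Averaging after projecting therefore multiplies the variance by exactly $1/(h(2-h))$. For $b=0$, the squared errors with averaging before and after are, respectively,

$$\frac{h\eta\sigma^2}{\mu(2-h\eta\mu)}\qquad\text{and}\qquad\frac{\eta\sigma^2}{\mu(2-h)(2-h\eta\mu)} .$$

*Corollary 4.1 (Tracking in terms of $\mathcal P_T$ and $\mathcal S_T$):* With $\lambda=(1-h\eta\mu)^K$,

$$\sum_{t=1}^TR_t\le Tr_h+\frac{R_1+\mathcal P_T}{1-\lambda},\qquad
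\Big(\sum_{t=1}^TR_t^2\Big)^{1/2}\le\sqrt T\,r_h+\frac{\sqrt{R_1^2+\mathcal S_T}}{1-\lambda}.$$

These bounds do not involve $D$ and require no condition on $K$. The sharp regret bound needs a separate argument.

*Theorem 4.2:* Let $K=1$ and $C_T=GD+2V_T+(D^2+2D\mathcal P_T)/(2\eta)$. Then

$$\mathrm{DR}_T\le\Big(\frac{b^2}{2\mu}+\frac{\eta\sigma^2}4\Big)T+h\eta\sigma^2T+\frac{C_T}h. \tag{6}$$

If $b=0$, then also

$$\mathrm{DR}_T\le E+2G\sqrt{\eta TE},\qquad E=\frac{\eta\sigma^2T}2+\frac{D^2+2D\mathcal P_T}{2h\eta}. \tag{7}$$

Combining the upper and lower bounds answers our question.

*Corollary 4.2 (Exact minimax values):* Fix $\mu,L,\eta,b,\sigma,K$ and a nonnegative budget $\bar V_T=o(T)$. Then

$$\sup_{\mathcal X,G}\ \limsup_{T\to\infty}\ \inf_{\text{learner}}\ \sup_{V_T\le\bar V_T}\frac{\mathrm{DR}_T}{T}=\frac{b^2}{2\mu}+\frac{\eta\sigma^2}{4}.$$

The outer supremum ranges over all dimensions, the infimum over projected-step learners, and the inner supremum over admissible losses and errors. With $\sum_tR_t$ in place of $\mathrm{DR}_T$, the value is $r_\star$. Algorithm 1 attains both values with one step per round and a weight $h=h_T\to0$.

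Suppose instead that only $\mathcal P_T=o(T)$ is assumed, with $b=0$ and $G\ge3\sigma$. Then Theorem 3.4 and (7) place the minimax regret per round between $\eta G\sigma/8$ and $2\eta G\sigma$. So the condition on $V_T$ in the regret formula cannot be replaced by one on the path length.

## V. Examples

Two examples with i.i.d. noise can be solved in closed form. In each we use the fact that $\bar x_t$ is the unique point whose projected step has mean $\bar x_t$.

**The unit cube:** Let $\mathcal X=[0,1]^d$ and $b=0$. Let $\xi$ have independent coordinates $\pm\sigma/\sqrt d$, which fits the noise model of [1]. Suppose $s=\eta\sigma/\sqrt d\le1/2$, and take

$$f(x)=\frac\mu2\|x\|^2+\frac{s}{2\eta}\langle\mathbf 1,x\rangle ,$$

which is minimized at $0$. At $z=c\mathbf 1$ with $c=s/(2(1+\eta\mu))$, each projected coordinate equals $0$ or $qc+s/2$ with equal probability. Its mean is $c$, so $\bar x=c\mathbf 1$ and

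$$f(\bar x)-f(0)\ge\frac{\eta\sigma^2}{4(1+\eta\mu)} .$$

For small $\eta\mu$, the constant $1/4$ thus appears on a box in every dimension. By Lemma 3.1, the regret is linear for every small fixed $h$. In particular, [1, Corollary 4.1], which would give $O(\sqrt T)$ regret here, cannot hold as stated.

**A planar wedge:** Let $w=\eta\sigma/2$ and $\mathcal X=\{(a,u):|u|\le wa/r_\star,\ a\le2r_\star\}$. Take $f=\frac\mu2\|\cdot\|^2$, $e=(-b,0)$ and $\xi=(0,\pm\sigma)$ with equal probabilities. From $(r_\star,0)$, the unprojected step is $(r_\star-w^2/r_\star,\mp2w)$, and its projection is $(r_\star,\mp w)$. Hence $\bar x=(r_\star,0)$, which lies at distance exactly $r_\star$ from the minimizer.

## VI. Conclusion

Once a noisy gradient step has been projected, a regret of $\eta\sigma^2/4$ per round is unavoidable in the worst case, in addition to the $b^2/(2\mu)$ caused by bias. Plain averaging reaches this limit. To go below it, one must reduce the step size or the variance before the projection.

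Three questions remain open. Our regret lower bound approaches the exact constant only as $G/\sigma$ grows, and we have not determined the constant for fixed $G$. The $\Theta(\eta G\sigma)$ rate is sharp only up to a constant factor. Finally, the equality case of Theorem 4.1 uses state-dependent noise, and the exact value for Gaussian noise may be smaller.

## VII. Appendix

We use three standard facts. A point $p\in\mathcal X$ equals $P_{\mathcal X}(y)$ if and only if $\langle y-p,x-p\rangle\le0$ for all $x\in\mathcal X$. Both $P_{\mathcal X}$ and $2P_{\mathcal X}-I$ are nonexpansive. The map $I-\eta\nabla f_t$ is $q$-Lipschitz. Throughout, $w=\eta\sigma/2$.

### A. Proof of Lemma 3.1

The objective defining $B$ is jointly convex in $(x,Z)$ and the constraints are convex, so $B$ is convex. The choice $Z=x$ gives $B\le\eta\sigma^2/2$. At an extreme point it is the only feasible choice.

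If $\mathbb EZ=x$, then for every $y$,

$$\mathbb E\|Z-y+\eta\xi\|^2=\|x-y\|^2+\mathbb E\|Z-x+\eta\xi\|^2 .$$

Over all $\mathcal X$-valued $Z$, the left side is minimized by $Z=P_{\mathcal X}(y-\eta\xi)$. Hence $\bar P(y)=\mathbb EP_{\mathcal X}(y-\eta\xi)$ minimizes $\|x-y\|^2+2\eta B(x)$ over $x\in\mathcal X$.

The map $x\mapsto\bar P(x-\eta\nabla f_t(x)-\eta e)$ is a $q$-contraction of $\mathcal X$. Set $B=+\infty$ outside $\mathcal X$. The fixed point $\bar x_t$ then satisfies $-\nabla f_t(\bar x_t)-e\in\partial B(\bar x_t)$. It is therefore the stated minimizer, which is unique by strong convexity.

The contraction property gives $\|\mathbb Ez^+-\bar x_t\|\le(1-h+hq)\|z-\bar x_t\|$. Nonexpansiveness bounds the variance of $z^+$ by $h^2\eta^2\sigma^2$. Adding the squared mean error and the variance finishes the proof. ■

### B. Two tools for the lower bounds

The first tool is a set with ridges on which the projection erases one coordinate.

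*Lemma 7.1:* Let $\ell>0$, $\tau_j\in(-\ell,\ell)$ and $w_j>0$. Define

$$\phi_j(a)=w_j\min\Big\{\frac{\ell+a}{\ell+\tau_j},\frac{\ell-a}{\ell-\tau_j}\Big\},\qquad
\mathcal Y=\{(a,u_1,\dots,u_m):\|u_j\|\le\phi_j(a)\text{ for all }j\}.$$

Let $J$ be a nonempty set of indices with a common peak $\tau_j=\tau$. Suppose that $y=(y_a,y_1,\dots,y_m)$ satisfies $\|y_j\|\ge w_j$ for $j\in J$, $\|y_j\|\le\phi_j(\tau)$ for $j\notin J$, and

$$-\frac\kappa{\ell+\tau}\le y_a-\tau\le\frac\kappa{\ell-\tau},\qquad\kappa=\sum_{j\in J}w_j(\|y_j\|-w_j). \tag{8}$$

Then $P_{\mathcal Y}(y)=(\tau,p_1,\dots,p_m)$, where $p_j=w_jy_j/\|y_j\|$ for $j\in J$ and $p_j=y_j$ otherwise. This point does not depend on $y_a$.

*Proof:* The set $\mathcal Y$ is compact and convex, and contains the stated point $p$. Take $x=(a,u)\in\mathcal Y$, and let $\theta$ be the common value of $\phi_j(a)/w_j$ for $j\in J$. By Cauchy–Schwarz,

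$$\langle y-p,x-p\rangle\le(y_a-\tau)(a-\tau)-\kappa(1-\theta).$$

We have $1-\theta=(a-\tau)/(\ell-\tau)$ if $a\ge\tau$, and $1-\theta=(\tau-a)/(\ell+\tau)$ otherwise. In both cases (8) makes the right side nonpositive. ■

The second tool is *two-point noise* in a scalar coordinate $u$. Suppose that $|u|\le w$, the partial derivative of the loss in $u$ is $\mu u$, and the bias has no $u$-component. Let $\xi$ vanish in all other coordinates, and choose $\xi_u$ so that

$$qu-\eta\xi_u=\pm2w\quad\text{with probabilities}\quad\frac12\pm\frac{qu}{4w}.$$

This noise has mean zero, variance $\sigma^2-q^2u^2/\eta^2\le\sigma^2$, and norm at most $3\sigma/2$. A step of size $\eta'\ge\eta$ produces $y_u=u+(\eta'/\eta)(\pm2w-u)$. Since $|u|\le w$,

$$|y_u|-w\ge(\eta'/\eta)w=\eta'\sigma/2 . \tag{9}$$

### C. Proof of Theorem 3.2

Take $\mathcal Y$ with $m=1$, $\tau_1=0$, $w_1=w$ and $\ell=\varepsilon w$. Let $\mathcal X=[-1-b/\mu,\,1+b/\mu]\times\mathcal Y$, with coordinates $x=(v,a,u)$ and $u\in\mathbb R^{d-2}$. The two instances have losses

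$$f^\pm(x)=\frac\mu2\|x\|^2\mp bv\mp\gamma a,\qquad\gamma=\sigma\Big(\frac1{2\varepsilon}-3\Big),$$

and biases $(\pm b,0,0)$. Evaluating at $(\pm b/\mu,\pm\ell,0)$ and using $\eta\mu\le1$ gives

$$\min_{\mathcal X}f^\pm\le-\frac{b^2}{2\mu}-\gamma\ell+\frac{\mu\ell^2}2\le-\Lambda .$$

Since $f^++f^-\ge0$, every decision has regret at least $\Lambda$ on average over the two signs.

Consider a query with step size $\eta'\in[\eta,1/L]$, and use the same noise in both instances. The bias cancels the term $\mp bv$. The two unprojected points therefore differ only in

$$y_a=(1-\eta'\mu)a\pm\eta'\gamma-\eta'\xi_a .$$

In both parts of the theorem $|\xi_a|\le\sigma$, so $|y_a|\le\eta'(\gamma+2\sigma)=\eta'\sigma(\frac1{2\varepsilon}-1)$. Call the query *masked* if

$$\|y_u\|-w\ge\Big(\frac12-\varepsilon\Big)\eta'\sigma .$$

For a masked query, $\kappa/\ell=(\|y_u\|-w)/\varepsilon\ge|y_a|$. By Lemma 7.1, both instances then return the same point. If the two runs also share the learner's randomness, they agree as long as every query is masked.

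(a) Take $d=3$ and two-point noise in $u$. By (9), every query is masked. The average of the two regrets is thus at least $\Lambda T$.

(b) For every unit vector $\zeta$, we have $\Pr(\langle\zeta,\hat d\rangle>\varepsilon/2)\le e^{-d\varepsilon^2/8}$. This is the spherical cap bound [20] for the sphere, and Hoeffding's inequality for random signs. Hence, given the query, the following hold except with probability $5e^{-d\varepsilon^2/8}$:

$$|\hat d_v|\le\varepsilon/2,\qquad|\hat d_a|\le\varepsilon/2,\qquad\langle u,\hat d_u\rangle\le\varepsilon\|u\|/2 .$$

Here $y_u=(1-\eta'\mu)u-\eta'\sigma\hat d_u$ and $\|u\|\le w\le\eta'\sigma/2$. On this event,

$$\|y_u\|^2\ge\eta'^2\sigma^2\big(1-\varepsilon^2/2-\varepsilon/2\big)\ge(1-\varepsilon)^2\eta'^2\sigma^2,$$

so the query is masked. A union bound over the $KT$ queries finishes the proof, because regret is nonnegative on the remaining event. ■

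### D. Proof of Theorem 3.3

We may assume $b/\mu\le r<r_\star$. Set

$$\ell=r_\star,\qquad k=\eta(\mu\ell-b)=w^2/\ell,\qquad k'=\eta(\mu r-b).$$

Then $0\le k'<k\le\eta\mu\ell\le\ell$. Put $\delta=\min\{(k-k')/2,\ \eta^2\mu^2\ell\}$. Choose finitely many peaks $\tau_j\in(-\ell,\ell)$ so that every point of $[-\ell,\ell]$ is within $\delta$ of one of them. Let $\mathcal X=\mathcal Y$, with scalar $u_j$ and all $w_j=w$.

The losses are $f^\pm(x)=\frac\mu2\|x-(\pm r,0)\|^2$, and the biases are $(\pm b,0)$. Both minimizers are interior points.

For a query $z=(a,u)$, let $\tau=\tau_j$ be a peak nearest to $\tau^0=qa/(1+k/\ell)$. In both instances, use two-point noise in $u_j$. Then $y_a=qa\pm k'$, $|y_j|=2w$, and $y_i=qu_i$ for $i\ne j$. We check the hypotheses of Lemma 7.1 with $J=\{j\}$ and $\kappa=w^2=k\ell$.

First,

$$|\tau-qa|\le\frac k\ell|\tau^0|+\delta\le\eta\mu q\ell+\eta^2\mu^2\ell=(1-q)\ell .$$

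So $(\tau,qu)=qz+(1-q)(a',0)$ for some $|a'|\le\ell$. This point lies in $\mathcal X$, which gives $|y_i|\le\phi_i(\tau)$ for $i\ne j$.

Second, $|y_a-\tau-k\tau/\ell|\le k'+2\delta\le k$. Therefore

$$-\frac{k\ell}{\ell+\tau}\le-k\Big(1-\frac\tau\ell\Big)\le y_a-\tau\le k\Big(1+\frac\tau\ell\Big)\le\frac{k\ell}{\ell-\tau},$$

which is (8).

Every answer thus has the same law in both instances, and so does every $x_t$. The two minimizers are $2r$ apart, so the two values of $\mathbb E\|x_t-x_t^*\|$ sum to at least $2r$. Summing over $t$ proves the claim. ■

### E. Proof of Theorem 3.4

Let $\mathcal X=\mathcal Y\subset\mathbb R^3$, with both peaks at $0$, $\ell=w_1=\eta\sigma/4$ and $w_2=w=2\ell$. For independent uniform signs $s_t$, define

$$f_t^\pm(a,u_1,u_2)=\frac\mu2\|x-(\pm\ell,0,0)\|^2+\frac G2(\ell\mp a-s_tu_1).$$

On $\mathcal X$ we have $|a|+|u_1|\le\ell$. So $f_t^\pm$ attains its minimum $0$ at $(\pm\ell,0,0)$ for every $t$, and $\mathcal P_T=0$. Its gradient has norm at most $3\mu\ell+G/\sqrt2\le G$.

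Use two-point noise in $u_2$. Every query then gives

$$|y_a|\le\ell+\eta G/2,\qquad|y_1|\ge\eta G/2-\ell\ge\ell,\qquad|y_2|=4\ell .$$

With $J=\{1,2\}$, we get $\kappa/\ell\ge(\eta G/2-2\ell)+4\ell\ge|y_a|$. By Lemma 7.1, the observations do not depend on the sign $\pm$.

The decision $x_t$ is also independent of $s_t$. Averaging over all signs gives regret at least $G\ell/2=\eta G\sigma/8$ per round. Some fixed choice of signs attains at least this average. ■

### F. Proof of Theorem 4.1 and Corollary 4.1

**Upper bound:** Write $x^*=x_t^*$, so that $x^*=P_{\mathcal X}(x^*-\eta\nabla f_t(x^*))$. Let

$$A=\big(z-\eta\hat\nabla f_t(z)\big)-\big(x^*-\eta\nabla f_t(x^*)\big)=\bar A-\eta\xi .$$

The vector $\bar A$ is $\mathcal F$-measurable, and $\|\bar A\|\le q\|z-x^*\|+\eta b$. Decompose

$$z^+-x^*=\Big[(1-h)(z-x^*)+\frac h2A\Big]+\frac h2\Big[2(\hat z-x^*)-A\Big].$$

The second bracket has norm at most $\|A\|$, because $2P_{\mathcal X}-I$ is nonexpansive. Apply the triangle inequality in $L^2$, and use that $\xi$ is orthogonal in $L^2$ to $\mathcal F$-measurable vectors. This gives

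$$\|z^+-x^*\|_{L^2}\le\Phi\big(\|z-x^*\|_{L^2}\big).$$

From its formula, $\Phi$ is nondecreasing, with Lipschitz constant at most $1-h+hq=1-h\eta\mu$. Iterating $K$ times and then moving the minimizer proves (4).

**Fixed point:** Let $W=\sqrt{\nu^2+\eta^2\sigma^2}$. The equation $\Phi(r)=r$ gives

$$(r-hW/2)^2=(1-h)^2r^2+h(1-h)r\nu+h^2W^2/4 .$$

Since $r>0$, this reduces to $W=(2-h)r-(1-h)\nu$. As $W\ge\nu$, we obtain $r-\nu=\eta(\mu r-b)\ge0$. Moreover,

$$\eta^2\sigma^2=W^2-\nu^2=(2-h)(r-\nu)\big(2r-h(r-\nu)\big),$$

which is (5). Since $0\le r-\nu\le r$, it follows that

$$(2-h)^2\,r(\mu r-b)\le\eta\sigma^2\le4r(\mu r-b).$$

Comparison with $4r_\star(\mu r_\star-b)=\eta\sigma^2$ gives $r_\star\le r_h\le2r_\star/(2-h)$.

**Corollary 4.1:** By (4),

$$(R_{t+1}-r_h)_+\le\lambda(R_t-r_h)_++\|x_{t+1}^*-x_t^*\| .$$

Unroll this recursion and apply Young's convolution inequality in $\ell^1$ and in $\ell^2$.

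**Equality:** We prescribe the projected points and take their convex hull, as in the interpolation method of [21]. Let $\rho_j=\Phi^j(R_1)$ and $\nu_j=q\rho_j+\eta b$. Let $W_j$ and $\alpha_j$ be the length and polar angle of $(\nu_j,\eta\sigma)$. Let $\alpha_j'$ be the polar angle of $(1-h)(\rho_j,0)+\frac h2(\nu_j,\eta\sigma)$, and put $\theta_j=(\alpha_j+\alpha_j')/2$. Then

$$0\le\alpha_j'\le\theta_j\le\alpha_j\le\pi/2 .$$

If $h<1$, then $\theta_j<\pi/2$, and we choose $N\ge2$ with $N-1\ge\tan^2\theta_j$ for all $j<KT$. If $h=1$, we take $N=2$.

Consider the $N$-ary tree of depth $KT$. Assign mutually orthogonal subspaces $H_o$ to its internal nodes $o$. In $H_o$, choose the unit vertices $\omega_{o,1},\dots,\omega_{o,N}$ of a centered regular simplex. Their pairwise inner products are $-1/(N-1)$.

Give the root a unit vector $s_{\rm root}$ orthogonal to every $H_o$. For a node $o$ at depth $j$, with children $oi$, define

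$$v_{o,i}(\psi)=\cos\psi\,s_o+\sin\psi\,\omega_{o,i},\qquad s_{oi}=v_{o,i}(\alpha_j'),$$

$$p_{o,i}=\frac{W_j}2\big(v_{o,i}(\alpha_j)+v_{o,i}(\alpha_j')\big).$$

Set $x_1=\rho_0s_{\rm root}$, and let $\mathcal X$ be the convex hull of $0$, $x_1$ and all the $p_{o,i}$.

When the iterate is $\rho_js_o$, use the bias $-bs_o$ and the noise $-\sigma\omega_{o,i}$, with $i$ uniform. The unprojected point is $y=W_jv_{o,i}(\alpha_j)$. If $P_{\mathcal X}(y)=p_{o,i}$, then the next iterate is

$$(1-h)\rho_js_o+hp_{o,i}=\Phi(\rho_j)\,s_{oi},$$

as required. It remains to verify the projection.

For $h=1$ we have $y=p_{o,i}$, so assume $h<1$. The point $p_{o,i}$ is a nonnegative multiple of $v_{o,i}(\theta_j)$. The residual $y-p_{o,i}$ is a nonnegative multiple of the orthogonal vector

$$n=-\sin\theta_j\,s_o+\cos\theta_j\,\omega_{o,i}.$$

It suffices to show that $\langle n,x\rangle\le0$ for each nonzero generator $x$ of $\mathcal X$.

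Say that a vector has *type $(o,i)$* if it is $p_{o,i}$, or is one of the vectors $s$ or $p$ attached to the subtree rooted at $oi$. By induction, every such vector equals $c\,v_{o,i}(\psi)$, with $c\ge0$ and $0\le\psi\le\theta_j$, plus a vector in the subspaces of that subtree.

If $x$ has type $(o,i')$ for some $i'$, then

$$\langle n,x\rangle\le c\sin(\psi-\theta_j)\le0 .$$

Otherwise $x\perp H_o$, and it suffices to show $\langle s_o,x\rangle\ge0$. This is immediate if $x=x_1$, or if $x=p_{o',i'}$ belongs to an edge on the path to $o$.

In the remaining case, $s_o$ and $x$ have types $(o',i')$ and $(o',i'')$ for an ancestor $o'$ and indices $i'\ne i''$. Their inner product is then a nonnegative multiple of

$$\cos\psi\cos\psi'-\frac{\sin\psi\sin\psi'}{N-1},$$

which is nonnegative by the choice of $N$. ■

### G. Proof of Theorem 4.2 and Corollary 4.2

Fix a round and condition on $\mathcal F$. Write

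$$g=\nabla f_t(x_t),\quad\delta=x_t-x_t^*,\quad\Delta=\hat z-x_t,\quad m=\mathbb E\Delta,\quad s^2=\mathbb E\|\Delta-m\|^2,$$

and let $M=\|m\|^2+s^2$. Nonexpansiveness gives $s\le\eta\sigma$. Let $F=f_t(x_t)-f_t(x_t^*)$. Define $F^+$ and $\delta^+$ by replacing $x_t$ with $x_{t+1}$.

The projection satisfies $\langle\eta\hat\nabla f_t(x_t)+\Delta,\ \delta+\Delta\rangle\le0$. Taking expectations and using $|\mathbb E\langle\xi,\Delta\rangle|\le\sigma s$ yields

$$\langle g+e,\delta+m\rangle\le\sigma s-\frac{\langle m,\delta\rangle+M}\eta . \tag{10}$$

Since $\delta^+=\delta+h\Delta$, we also have

$$-\langle m,\delta\rangle=\frac{\|\delta\|^2-\mathbb E\|\delta^+\|^2}{2h}+\frac h2M . \tag{11}$$

**Proof of (6):** Strong convexity, smoothness and Young's inequality give, respectively,

$$F+\frac\mu2\|\delta\|^2\le\langle g,\delta\rangle,\qquad-\langle g,m\rangle\le\frac{F-\mathbb EF^+}h+\frac{Lh}2M,$$

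$$-\langle e,\delta+m\rangle\le\frac{b^2}{2\mu}+\frac\mu2\|\delta+m\|^2 .$$

Set $U=F+\frac q{2\eta}\|\delta\|^2$ and $c=1-\frac h2(\eta L+q)$. Combining these three inequalities with (10) and (11),

$$F\le\frac{b^2}{2\mu}+\frac{U-\mathbb EU^+}h+\sigma s+\frac\mu2\|m\|^2-\frac c\eta\big(\|m\|^2+s^2\big).$$

Since $c\ge\eta\mu/2$, the terms in $\|m\|^2$ have a nonpositive sum. Since $c\ge1-h$ and $s\le\eta\sigma$,

$$\sigma s-\frac c\eta s^2\le\sigma s-\frac{s^2}\eta+h\eta\sigma^2\le\frac{\eta\sigma^2}4+h\eta\sigma^2 .$$

Passing from $f_t$ to $f_{t+1}$ increases $U$ by at most

$$2\sup_{\mathcal X}|f_{t+1}-f_t|+\frac D\eta\|x_{t+1}^*-x_t^*\| .$$

Also $U\ge0$, and initially $U\le GD+D^2/(2\eta)$. Summing over the rounds proves (6).

**Proof of (7):** Let $e=0$ and define

$$E_t=\frac{\|\delta\|^2-\mathbb E\|\delta^+\|^2}{2h\eta}+\frac{\eta\sigma^2}2 .$$

By (10), (11) and $h\le1$, we have $\langle g,\delta+m\rangle\le E_t-\|m\|^2/(2\eta)$.

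Put $g^*=\nabla f_t(x_t^*)$. Because $x_t+m\in\mathcal X$, optimality gives $\langle g^*,\delta+m\rangle\ge0$. Cocoercivity of the gradient then yields

$$\langle g,\delta+m\rangle\ge\frac1L\|g-g^*\|^2-\|g-g^*\|\|m\|\ge-\frac{\|m\|^2}{4\eta}.$$

Hence $\|m\|^2\le4\eta E_t$, and $F\le\langle g,\delta\rangle\le E_t+2G\sqrt{\eta E_t}$. Telescoping gives $\sum_t\mathbb EE_t\le E$, and Cauchy–Schwarz proves (7).

**Corollary 4.2:** As in [6], strong convexity gives $\mathcal S_T\le2V_T/\mu$. Thus $\mathcal P_T\le\sqrt{2T\bar V_T/\mu}=o(T)$. Choose $h_T\to0$ slowly enough that

$$\frac{1+\bar V_T+\sqrt{T\bar V_T}}{h_TT}\to0 .$$

Then (6), Corollary 4.1 and the limit $r_h\to r_\star$ give both upper bounds.

The instances of Theorems 3.2(a) and 3.3 have $V_T=0$, and their domains and gradient bounds do not depend on $T$. Letting $\varepsilon\to0$ and $r\to r_\star$ gives the matching lower bounds. ■
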